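# Quasi-Polynomial Depth-3 Representations of the Determinant Modulo 30

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a 1-a-strong representation of the $n\times n$ determinant modulo 30 can be computed by a depth-3 ($\Pi\Sigma\Pi$) circuit of size $n^{O(\log n)}$, and one modulo 6 by a $\Sigma\Pi\Sigma$ circuit of size $n^{O(\sqrt n)}$. These circuits are not multilinear. For every fixed modulus that is not a prime power, multilinear $\Sigma\Pi\Sigma$ circuits need $2^{\Theta(n)}$ products to represent the determinant, while two products suffice for the permanent.

## 1 Introduction

The determinant has arithmetic circuits of polynomial size, but it appears to be expensive in small depth. The smallest formulas known for it have size $n^{O(\log n)}$ (see [Ber84]), and all the constant-depth circuits known to us have size $2^{n^{\Omega(1)}}$. In characteristic 0 it has $\Sigma\Pi\Sigma$ circuits of size $n^{O(\sqrt n)}$ [GKKS16]. Over a fixed finite field such circuits need size $2^{\Omega(n)}$, by a theorem of Grigoriev and Karpinski [GK98].

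Grolmusz showed that some polynomials become much cheaper modulo a number $m$ with several prime divisors if one only asks for a *representation* of them. He did this for elementary symmetric polynomials of small degree [Gro02], and for the dot product and the matrix product [Gro03], [Gro08]. In his *1-a-strong* representations the monomials of the polynomial keep their coefficients. Surplus monomials may appear, provided that each of them vanishes modulo one of the prime-power factors of $m$.

We ask what happens to the permanent and the determinant: *do they have small constant-depth representations, and is the determinant still the easier one?* We have not found this question in the literature. The permanent collapses at once, since one prime can check the rows and another the columns (Example 2). The signs of the determinant cannot be shared out in this way, because they must be correct modulo every prime.

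Our main result is that the determinant nevertheless has representations of quasi-polynomial size in constant depth, for 30 and similar moduli. Let $m$ be fixed, with $r\ge2$ distinct prime divisors.

- If $m$ is even and $r\ge 3$, then size $n^{O((\log n)^{1/(r-2)})}$ suffices in depth 4, and in depth 3 when $4\nmid m$. The same representation has formulas of size $n^{O(\log\log n)}$ (Theorem 9).
- For every such $m$, size $n^{O(n^{1/r})}$ suffices in depth 4. If $m$ is square-free, it suffices on $\Sigma\Pi\Sigma$ circuits, so the bound of [GK98] fails for representations (Theorem 12).
- On multilinear $\Sigma\Pi\Sigma$ circuits, which generalize the bilinear circuits of [Gro03], the determinant needs $2^{\Theta(n)}$ products (Theorem 14). In this model it is exponentially harder to represent than the permanent.

The constructions use the deterministic coin tossing of Cole and Vishkin [CV86] and the low-degree OR polynomials of Barrington, Beigel and Rudich [BBR94]. Replacing the sign by a positive weight on each cycle goes back at least to Kogan's work in characteristic 3 [Kog96].

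The closest earlier lower bound is due to Pant and Singh [PS26], improving on [JML26]. They prove that exponentially many determinants of sign-changed matrices are needed to write the permanent as a linear combination. In our terms, this is the case in which every product has one linear form for each row, with coefficients $\pm1$. Like them, we use disjoint copies of the $3\times3$ obstruction from Pólya's problem [Pól13]. We combine it with a random restriction and a rank argument, in the manner of Raz [Raz09].

## 2 Preliminaries

Throughout, $m=p_1^{e_1}\cdots p_r^{e_r}$ is fixed, $r\geq 2$, and implied constants may depend on $m$. We write $[\mu]f$ for the coefficient of the monomial $\mu$ in $f$. Let $\varepsilon_i\in Z_m$ be 1 modulo $p_i^{e_i}$ and 0 modulo the other prime-power factors.

**Definition 1 ([Gro03])** *A polynomial $g$ over $Z_m$ is a* 1-a-strong representation *of $f$ modulo $m$ if for every monomial $\mu$:*

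- *if $[\mu]f\not\equiv0 \pmod m$, then $[\mu]g\equiv[\mu]f \pmod m$;*
- *if $[\mu]f\equiv0 \pmod m$, then $[\mu]g\equiv 0\pmod{p_i^{e_i}}$ for some $i$.*

As in Example 2 of [Gro03], the monomials of $g$ need not be multilinear. The definition concerns coefficients, and a value of $g$ need not determine the value of $f$.

A $\Sigma\Pi\Sigma$ circuit is a sum of products of affine forms. A product is *multilinear* if its factors have pairwise disjoint sets of variables, and the circuit is multilinear if all its products are. A $\Pi\Sigma\Pi$ circuit is a product of polynomials, each written as a sum of monomials. A $\Sigma\Pi\Sigma\Pi$ circuit is a sum of such products. Size means the number of wires.

Our variables are $x_{uv}$, where $u,v\in[n]=\{1,\ldots,n\}$. Put
$$R_u=\sum_v x_{uv},\qquad C_v=\sum_u x_{uv},\qquad x_\varphi=\prod_u x_{u,\varphi(u)}\quad\text{for }\varphi:[n]\to[n].$$
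The permanent is $\sum_{\sigma\in S_n}x_\sigma$ and the determinant is $\sum_{\sigma\in S_n}\operatorname{sgn}(\sigma)x_\sigma$.

**Example 2** *The polynomial*
$$\varepsilon_1\prod_u R_u+(1-\varepsilon_1)\prod_v C_v$$
*is a 1-a-strong representation of the permanent. Indeed, both products have all their coefficients in $\{0,1\}$, and their common monomials are exactly the $x_\sigma$ with $\sigma\in S_n$. Modulo 6 this polynomial can also be written as the single product $\prod_u(3R_u+4C_u)$.*

For the determinant itself, the following bound is known. It holds over $Z_m$ too, by reduction modulo a prime.

**Theorem 3 ([GK98])** *Over a fixed finite field, every $\Sigma\Pi\Sigma$ circuit computing the $n\times n$ determinant has size $2^{\Omega(n)}$.* □

We regard $a=(u,v)$ as an arc from $u$ to $v$, and write $x_a=x_{uv}$. The arc is *proper* if $u\ne v$. An arc *follows* another if it starts where the other ends. A *walk* is a sequence $P$ of arcs, each following the previous one, and $x_P$ is the product of their variables.

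Let $c(\sigma)$ be the number of cycles of $\sigma$, including fixed points. Then
$$\operatorname{sgn}(\sigma)\equiv(-1)^nk^{c(\sigma)}\pmod q\qquad\text{whenever } k\equiv-1\pmod q. \tag{1}$$
So we want to give every cycle the weight $k$, using only short pieces of the cycle. For $k\ge1$ define
$$w_j=(-1)^{j-1}\binom kj\qquad(j\ge1).$$
Note that $w_j=0$ for $j>k$.

**Lemma 4** *Let $\ell\ge1$ points divide a circle into $\ell$ unit segments. A non-empty set $S$ of these points cuts the circle into $|S|$ pieces. Let $w(S)$ be the product of $w_j$ over the lengths $j$ of these pieces. Then $\sum_{S\neq\emptyset}w(S)=k$.*

**Proof:** Fix a unit segment. A set $S$ is described by the sequence $(j_1,\ldots,j_t)$ of the lengths of its pieces, starting with the piece that contains the fixed segment, together with one of the $j_1$ possible positions of that segment in its piece. Put $W(z)=\sum_jw_jz^j=1-(1-z)^k$. The sum is then the coefficient of $z^\ell$ in
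$$\frac{zW'(z)}{1-W(z)}=\frac{kz}{1-z}.\qquad\Box$$

## 3 On even moduli

The prime 2 will remove every monomial that is not of the form $x_\varphi$. If $\varphi$ is not a permutation, then no arc of $\varphi$ enters some vertex $u$. Each odd prime will cover the cycles by its own family of short walks. We arrange that, for at least one of the primes, no walk of its family can follow $\varphi$ out of $u$.

**Lemma 5** *Let $s\ge2$ be fixed and $n\geq 2$. There are an integer $K=O((\log n)^{1/(s-1)})$ and functions $H_1,\ldots,H_s$ from the proper arcs to $\{0,\ldots,K-1\}$ such that*

*(i) if $a,a'$ are proper arcs and $a'$ follows $a$, then $H_i(a)<H_i(a')$ for some $i$;*

*(ii) no $H_i$ is constant on a directed cycle of length at least 2.*

**Proof:** Name the vertices by distinct strings of $L=\lceil\log_2n\rceil$ bits. For $u\ne v$, let $t\in\{0,\ldots,L-1\}$ be the first position in which their names differ. Following [CV86], put $\gamma(u,v)=2t+u_t$, where $u_t$ is the bit of $u$ in that position. If $(v,v')$ is also proper, then $\gamma(u,v)\ne\gamma(v,v')$, since equality would give the same $t$ and $u_t=v_t$.

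Let $b=\lceil(2L)^{1/(s-1)}\rceil$. Let $d_1(a),\ldots,d_{s-1}(a)$ be the digits of $\gamma(a)$ in base $b$, and put
$$d_s(a)=(s-1)(b-1)-d_1(a)-\cdots-d_{s-1}(a).$$
If $a'$ follows $a$, then the vectors $d(a)$ and $d(a')$ are different and have the same coordinate sum. Hence $d_i(a)<d_i(a')$ for some $i$.

Let $\delta(u,v)$ be 1 if $u<v$ and 0 otherwise. Set $H_i=2d_i+\delta$ and $K=2sb$. Then (i) holds. Every cycle of length at least 2 has arcs with both values of $\delta$, so $H_i$ takes both parities on it. This gives (ii). □

**Definition 6** *An* $i$-tile *is a walk $a_1,\ldots,a_t$ of $t\ge2$ proper arcs such that*
$$H_i(a_1)\ge H_i(a_2)\qquad\text{and}\qquad H_i(a_2)<H_i(a_3)<\cdots<H_i(a_t).$$
*An* $i$-chain *is a non-empty sequence of $i$-tiles, each starting where the previous one ends.*

A tile has at most $K+1$ arcs.

**Lemma 7** *For every $i$ and every directed cycle of length at least 2, exactly one non-empty set of vertices cuts the cycle into $i$-tiles.*

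**Proof:** Let the arcs of the cycle be $a_j$, $j\in Z_\ell$. Call $j$ a *rise* if $H_i(a_j)<H_i(a_{j+1})$. By Lemma 5(ii), some index is a rise and some index is not.

Describe a cutting by the set $S$ of the indices of the first arcs of its pieces. All the pieces are $i$-tiles exactly when, for every $j$,
$$j\in S\iff j\text{ is not a rise and }j+1\notin S. \tag{2}$$
Indeed, if $j+1\in S$, then (2) says that the piece ending with $a_j$ has at least two arcs. If $j+1\notin S$, then $a_j$ and $a_{j+1}$ are consecutive in one piece, and (2) says that $j$ is a rise exactly when $a_j$ is not the first arc of that piece.

At a rise, (2) says that $j\notin S$, whatever the status of $j+1$. Starting there and going backwards once around the cycle, we find that (2) has exactly one solution. This solution is non-empty, because the empty set violates (2) at an index that is not a rise. □

Let $T_i$ be the $n\times n$ matrix whose $(u,v)$ entry is the sum of $x_P$ over the $i$-tiles $P$ from $u$ to $v$. Define, over the integers,
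$$Q_{i,u}=kx_{uu}+\sum_{j=1}^kw_j\sum_v(T_i^{\,j})_{uv},\qquad h_i=\prod_{u=1}^n(1+Q_{i,u}). \tag{3}$$
Thus $Q_{i,u}$ lists the loop at $u$ with weight $k$, and every $i$-chain of $j$ tiles starting at $u$ with weight $w_j$. Its degree is at most $k(K+1)$.

**Lemma 8** *(i) For every $i$ and every $\sigma\in S_n$ we have $[x_\sigma]h_i=k^{c(\sigma)}$.*

*(ii) If $\varphi:[n]\to[n]$ is not a permutation, then $[x_\varphi]h_i=0$ for some $i$.*

**Proof:** The coefficient $[x_\varphi]h_i$ is the total weight of the collections of loops and $i$-chains that use each arc $(u,\varphi(u))$ exactly once and use no other arc. Since only one such arc leaves each vertex, the members of a collection automatically come from different factors of (3).

(i) The choices on different cycles of $\sigma$ are independent. A fixed point must be covered by its loop, of weight $k$. On a longer cycle, the tiles of the chosen chains must be those of Lemma 7. What remains is to choose which of these tiles begin a chain. This is a non-empty set, and by Lemma 4, with the tiles as the unit segments, the total weight is $k$.

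(ii) Take $u$ outside the image of $\varphi$. Let $a=(u,\varphi(u))$, and let $a'$ be the only arc of $\varphi$ that follows $a$. The arc $a$ is proper, so it must be covered by a tile. No arc of $\varphi$ enters $u$, so this tile begins with $a,a'$. If $a'$ is a loop, this is impossible for every $i$. Otherwise Lemma 5(i) gives an $i$ with $H_i(a)<H_i(a')$, and no $i$-tile begins with $a,a'$. □

We can now prove the main theorem.

**Theorem 9** *Let $m$ be even, with $r\ge3$ distinct prime divisors.*

*(i) A 1-a-strong representation of the determinant modulo $m$ can be computed by a $\Sigma\Pi\Sigma\Pi$ circuit of size*
$$n^{O\left((\log n)^{1/(r-2)}\right)}. \tag{4}$$

*(ii) If $4\nmid m$, then this representation is a product of $n$ polynomials of degree $O((\log n)^{1/(r-2)})$, so it has a $\Pi\Sigma\Pi$ circuit of size (4).*

*(iii) The representation of (i) also has a formula of size $n^{O(\log\log n)}$.*

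**Proof:** Number the primes so that $p_r=2$. Take $s=r-1$ and $k=m-1$, and let $h_1,\ldots,h_s$ be given by (3).

We first construct a polynomial $h_r$ for the prime 2. Call the arcs $(u,v)$ and $(u',v')$ a *crossing pair* if $u<u'$ and $v>v'$. For a set $J$ of crossing pairs, let $R_u^J$ be the sum of those $x_{uv}$ for which no arc other than $(u,v)$ leaves $u$ and occurs in $J$. Then $\prod_uR_u^J$ is the sum of $x_\varphi$ over the maps $\varphi$ that contain all the arcs occurring in $J$. Put
$$h_r=\sum_{|J|<e_r}(-2)^{|J|}\prod_uR_u^J.$$
This sum has $n^{O(1)}$ terms, and all its monomials have the form $x_\varphi$. If $\sigma$ has $I$ inversions, then
$$[x_\sigma]h_r=\sum_{j<e_r}(-2)^j\binom Ij\equiv(1-2)^I=\operatorname{sgn}(\sigma)\pmod{2^{e_r}}.$$

Now let
$$g=\varepsilon_rh_r+(-1)^n\sum_{i=1}^{s}\varepsilon_ih_i.$$
By (1) and Lemma 8(i), $[x_\sigma]g\equiv\operatorname{sgn}(\sigma)\pmod m$ for every permutation $\sigma$. A monomial that is not of the form $x_\varphi$ has coefficient 0 modulo $2^{e_r}$. If $\varphi$ is not a permutation, then by Lemma 8(ii) the coefficient of $x_\varphi$ is 0 modulo $p_i^{e_i}$ for some $i\le s$. So $g$ is a 1-a-strong representation of the determinant. Each $Q_{i,u}$ has degree $O(K)$, and therefore $n^{O(K)}$ monomials. This proves (i).

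If $e_r=1$, then $h_r=\prod_uR_u$. The $\varepsilon_i$ are orthogonal idempotents, so
$$g=\prod_{u=1}^n\Big(\varepsilon_rR_u-\sum_{i=1}^s\varepsilon_i(1+Q_{i,u})\Big).$$
This proves (ii).

For (iii), let $B_i$ be the matrix indexed by the proper arcs whose $(a,a')$ entry is $x_{a'}$ if $a'$ follows $a$ and $H_i(a)<H_i(a')$, and is 0 otherwise. Then
$$(T_i)_{uv}=\sum x_{a_1}x_{a_2}(B_i^{\,t})_{a_2,a}.$$
The sum is over $0\le t<K$, the two-arc $i$-tiles $a_1,a_2$ starting at $u$, and the proper arcs $a$ ending at $v$. By repeatedly halving the exponent, each entry of $B_i^{\,t}$ gets a formula of size $n^{O(\log K)}$. Since $k$ is a constant, assembling $T_i$, then (3), then $g$ multiplies the size by only $n^{O(1)}$. Finally, $\log K=O(\log\log n)$. □

## 4 On other moduli and $\Sigma\Pi\Sigma$ circuits

If the surplus monomials are unrestricted, then a single product of affine forms gets all the signs right modulo a fixed prime.

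**Lemma 10** *(i) Let $G_k=\prod_P(1+w_{|P|}x_P)$, where $P$ runs over the non-empty walks of at most $k$ arcs with no repeated arc, loops being allowed. Then $[x_\sigma]G_k=k^{c(\sigma)}$ for every $\sigma\in S_n$.*

*(ii) For every fixed prime $p$ there is a product $F$ of $n^{O(1)}$ affine forms over $Z_p$ with $[x_\sigma]F=\operatorname{sgn}(\sigma)$ for every $\sigma\in S_n$.*

*(iii) For $p=3$ one can take $F=(-1)^n\prod_u(R_u+C_u)$.*

**Proof:** (i) A partition of a cycle of $\sigma$ into walks is determined by the non-empty set of their starting vertices. Apply Lemma 4 to each cycle.

(ii) Take $k=p-1$. By (1) and (i), the polynomial $(-1)^nG_k$ has the required coefficients, and it has $O(n^p)$ factors. The coefficients of multilinear monomials do not change if we work modulo the squares of the variables. So it is enough to write $1+wy_1\cdots y_j$, for $1\le j<p$, as a product of $O(1)$ affine forms in the ring $Z_p[y_1,\ldots,y_j]/(y_1^2,\ldots,y_j^2)$.

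Let $\mathfrak a=(y_1,\ldots,y_j)$. Since $\mathfrak a^p=0$, the logarithm series, truncated below degree $p$, is an isomorphism from the multiplicative group $1+\mathfrak a$ to the additive group $\mathfrak a$. For $S\subseteq[j]$ put $y_S=\sum_{i\in S}y_i$. Then
$$\log(1+y_S)=\sum_{\emptyset\ne U\subseteq S}(-1)^{|U|-1}(|U|-1)!\prod_{i\in U}y_i.$$
By Möbius inversion,
$$\sum_{S\subseteq[j]}(-1)^{j-|S|}\log(1+y_S)=(-1)^{j-1}(j-1)!\,y_1\cdots y_j.$$
As $(j-1)!$ is invertible, there are $b_S\in\{0,\ldots,p-1\}$ with
$$\sum_Sb_S\log(1+y_S)=wy_1\cdots y_j=\log(1+wy_1\cdots y_j).$$
Hence $1+wy_1\cdots y_j=\prod_S(1+y_S)^{b_S}$ in this ring.

(iii) To obtain $x_\sigma$, every vertex $u$ must select either its outgoing arc from $R_u$ or its incoming arc from $C_u$, and every arc must be selected once. On each cycle, either all the vertices select the outgoing arc or all select the incoming one. This gives $2^{c(\sigma)}$ selections, and (1) applies. □

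The next lemma takes care of the surplus monomials.

**Lemma 11** *Suppose that for each $i\le r$ we have a product $F_i$ of at most $D$ polynomials, with $[x_\sigma]F_i\equiv\operatorname{sgn}(\sigma)\pmod{p_i^{e_i}}$ for all $\sigma\in S_n$. Then the determinant has a 1-a-strong representation modulo $m$ that is a linear combination of $(nD)^{O(n^{1/r})}$ products. Each of them is obtained from some $F_i$ by deleting terms from its factors.*

**Proof:** A *line* is a row or a column of the matrix of variables. For a line $L$, put $\lambda_L(\mu)=1$ if the monomial $\mu$ has degree exactly 1 in the variables of $L$, and $\lambda_L(\mu)=0$ otherwise. Let $\Lambda_L$ be the linear operator $\mu\mapsto\lambda_L(\mu)\mu$. We have
$$\Lambda_L(f_1\cdots f_D)=\sum_{t=1}^D(\Lambda_Lf_t)\prod_{t'\ne t}f_{t'}\big|_{L=0}. \tag{5}$$
The number $\nu=\nu(\mu)=\sum_L(1-\lambda_L(\mu))$ lies between 0 and $2n$. It is 0 exactly when $\mu=x_\sigma$ for a permutation $\sigma$.

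We test whether $\nu=0$ as in [BBR94]. Let $q_i$ be the least power of $p_i$ greater than $(2n)^{1/r}$, and let
$$P_i(\nu)=\sum_{j=0}^{q_i-1}(-1)^j\binom\nu j.$$
Then $P_i(0)=1$, and $P_i(\nu)=\pm\binom{\nu-1}{q_i-1}$ for $\nu\ge1$. By Lucas' theorem, $p_i$ divides $P_i(\nu)$ unless $q_i\mid\nu$. Since $q_1\cdots q_r>2n$, for each $1\le\nu\le2n$ there is an $i$ with $P_i(\nu)^{e_i}\equiv0\pmod{p_i^{e_i}}$. Let $\Phi_i$ be the linear operator $\mu\mapsto P_i(\nu(\mu))^{e_i}\mu$. It follows that
$$g=\sum_i\varepsilon_i\Phi_i(F_i)$$
is a 1-a-strong representation of the determinant.

The number $\binom\nu j$ is the $j$th elementary symmetric polynomial of the numbers $1-\lambda_L$. So $\Phi_i$ is an integer polynomial of degree at most $d=e_iq_i=O(n^{1/r})$ in the $2n$ commuting operators $\Lambda_L$. It has at most $(2n+1)^d$ terms. By (5), each term turns $F_i$ into a sum of at most $D^d$ products of the stated kind. □

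**Theorem 12** *Let $m$ have $r\ge2$ distinct prime divisors.*

*(i) A 1-a-strong representation of the determinant modulo $m$ can be computed by a $\Sigma\Pi\Sigma\Pi$ circuit of size $n^{O(n^{1/r})}$ whose bottom monomials have degree less than $m$.*

*(ii) If $m$ is square-free, then one can be computed by a $\Sigma\Pi\Sigma$ circuit of size $n^{O(n^{1/r})}$.*

*(iii) For $m=6$, the circuit in (ii) can be chosen so that every product consists of $n$ linear forms, with each variable occurring in at most two of them.*

**Proof:** Apply Lemma 11. For (i), take every $F_i$ to be $(-1)^nG_{m-1}$. For (ii), take the products of Lemma 10(ii). For (iii), take $\prod_uR_u$ modulo 2 and the product of Lemma 10(iii) modulo 3. □

## 5 On multilinear circuits

We now show that "two" cannot be replaced by "one" in Theorem 12(iii). The lower bound makes no assumption about the surplus monomials.

Let $\mathbb F$ be a field of characteristic other than 2. Call an affine form *narrow* if all its variables lie in one row or all lie in one column, and *wide* otherwise. A wide form contains two variables that share neither a row nor a column.

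Let $\alpha_i$ and $\beta_i$, for $i\in Z_3$, be the even and the odd elements of $S_3$, respectively. Let $E(\alpha_i)$ be the $3\times3$ matrix whose only non-zero entry is 1 in position $(i,i)$. Let $E(\beta_i)$ have the single non-zero entry $-1$ in position $(i,i+1)$. For $\psi:S_3\to\mathbb F$ put $M(\psi)=\sum_\pi\psi(\pi)E(\pi)$. Then
$$\det M(\psi)=\prod_i\psi(\alpha_i)-\prod_i\psi(\beta_i). \tag{6}$$
In particular $\det M(\operatorname{sgn})=2$, so $M(\operatorname{sgn})$ has rank 3.

**Lemma 13** *Let $F$ be a multilinear product of narrow forms in the variables of a $3\times3$ matrix, and let $\psi(\pi)=[x_\pi]F$. Then $M(\psi)$ has rank at most 2.*

**Proof:** Each variable lies in exactly one even and exactly one odd permutation. If some variable occurs in no factor, then both products in (6) vanish.

Otherwise, a permutation contains at most one variable of each factor. So $\psi(\pi)$ is the product, over the factors, of the coefficient of that variable, or of the constant term if there is no such variable. A factor $b_0+b_1y_1+\cdots+b_dy_d$, where $d\le3$, therefore contributes $b_0^{3-d}b_1\cdots b_d$ to both products in (6). □

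**Theorem 14** *(i) Suppose that a multilinear $\Sigma\Pi\Sigma$ circuit over a field of characteristic other than 2 computes a polynomial $g$ with $[x_\sigma]g=\operatorname{sgn}(\sigma)$ for all $\sigma\in S_n$. Then it has $2^{\Omega(n)}$ products.*

*(ii) Let $m$ have at least two distinct prime divisors. The least number of products in a multilinear $\Sigma\Pi\Sigma$ circuit computing a 1-a-strong representation of the determinant modulo $m$ is $2^{\Theta(n)}$.*

**Proof:** (i) Let $t$ be the number of products and let $N=\lfloor n/3\rfloor$. Differentiate with respect to $x_{uu}$ for each $u>3N$. Then set to 0 all the variables outside the $N$ diagonal $3\times3$ blocks. Every multilinear product remains one, or becomes 0. For $\sigma=(\sigma_1,\ldots,\sigma_N)\in S_3^N$, the coefficient of $x_\sigma$ in the sum is now $\prod_b\operatorname{sgn}(\sigma_b)$.

Call a product *heavy* if it has at least $N/100$ wide factors, and *light* otherwise. We remove the heavy products by a random restriction. Independently for each block, leave it *free* with probability $1/2$, and otherwise fix its permutation $\sigma_b$ uniformly at random. Let $A$ be the set of free blocks. Say that a product is *killed* if the fixed permutations contain two variables of one of its factors. In that case its coefficient at $x_\sigma$ is 0 for every $\sigma$ that agrees with the fixed permutations.

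In a heavy product, choose from each wide factor a pair of variables that share neither a row nor a column. These pairs are disjoint. Each pair meets at most two blocks, and each block meets at most nine pairs. So we can greedily select at least $N/1800$ pairs, no two of which meet a common block. A pair lies in the fixed permutations with probability $1/12$ if it is inside one block, and $1/36$ otherwise. For the selected pairs these events are independent. Hence a heavy product survives with probability at most $(35/36)^{N/1800}$.

If $t\ge\frac12(36/35)^{N/1800}$, we are done. Otherwise all the heavy products are killed with probability greater than $1/2$. Also $|A|\ge N/2$ with probability at least $1/2$. Fix a restriction with both properties.

In each light product, multiply out the wide factors. A term of the expansion is determined by a set of fewer than $N/100$ of the $9N$ variables. So the product becomes a sum of at most
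$$\sum_{j\le N/100}\binom{9N}j\le2700^{N/100}\le\exp(0.08N)$$
multilinear products of narrow forms.

For a polynomial $f$ define
$$\mathcal M(f)=\sum_\sigma\,([x_\sigma]f)\bigotimes_{b\in A}E(\sigma_b),$$
where $\sigma$ runs over the elements of $S_3^N$ that agree with the fixed permutations. This map is linear, and it vanishes on the killed products.

Every narrow form lies inside one block. So for a multilinear product of narrow forms, $\mathcal M$ is a scalar times a Kronecker product of $|A|$ matrices as in Lemma 13, and its rank is at most $2^{|A|}$. For the whole circuit, $\mathcal M$ equals $\pm M(\operatorname{sgn})^{\otimes|A|}$, which has rank $3^{|A|}$. Therefore
$$t\ge(3/2)^{N/2}\exp(-0.08N)\ge\exp(0.12N).$$

(ii) For the lower bound, reduce the circuit modulo an odd prime divisor of $m$ and apply (i). The upper bound holds even for the determinant itself (compare [HGJ24] for fields of positive characteristic):
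$$\det\equiv(-1)^n\sum_{\chi:[n]\to[m-1]}\ \sum_{V\subseteq[n]}(-1)^{n-|V|}\prod_{u=1}^n\ \sum_{\substack{v\in V\\ \chi(v)=\chi(u)}}x_{uv}\pmod m.$$
Indeed, by inclusion-exclusion, the sum over $V$ is the sum of $x_\sigma$ over the permutations that preserve $\chi$. Each $\sigma$ preserves $(m-1)^{c(\sigma)}$ colourings $\chi$, and (1) applies. □

## 6 Open problems

Theorem 9 uses the prime 2 together with two odd primes. We do not know whether the determinant has constant-depth representations of quasi-polynomial size modulo 6, or modulo an odd number. We also have no super-polynomial lower bound without multilinearity. In particular, can the size in Theorem 9 be made polynomial for some fixed modulus?
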